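\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convexity Is a Gradient Code: Optimal Distributed Optimization\\ without Delays, Redundancy, or a Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waiting for all of $n$ randomly delayed workers slows a first-order method by a factor $\log n$. Exact gradient codes remove this factor by replicating data, and approximate codes replicate less but leave a noise floor. We show that neither price is necessary when the local losses are convex. Suppose only that each worker answers in each round with probability at least $p$ given the past. If a single machine needs $N$ gradients, then $O((N+\log n)/p)$ rounds suffice, and this is optimal. We prove this for Lipschitz and H\"older-smooth objectives in general norms, for smooth strongly convex objectives, and for arbitrary convex objectives in dimension $d$, where $N=O(d\log(1/\epsilon))$. Nothing but convexity is assumed of the local losses. Conversely, for convex quadratics with indefinite summands, and for saddle-point problems whose summands are all convex-concave, every method with replication $c$ loses a factor $1+(\log n)/c$. For these problems exact gradient coding is optimal.
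\end{abstract}

\section{Introduction}

Large training problems are usually solved by dividing the data among $n$ workers and adding up their gradients at a master node. An iteration then lasts as long as its slowest worker. Under the standard memoryless delay model \cite{lee}, these \emph{stragglers} cost a factor of order $\log n$.

Gradient coding \cite{tandon} stores each data point on $c$ workers, so that the sum can be decoded before everyone has answered. Wang, Charles and Papailiopoulos \cite{eh} combined convergence and delay in one analysis of an approximate gradient code. Their method, \textsc{ErasureHead}, saves the logarithmic factor on smooth Polyak-\L{}ojasiewicz (PL) functions. It does so down to a noise floor, which depends on $c$ and on a bound for the local gradients.

Their result raises a basic question. For which optimization problems can the straggler effect be removed entirely, and for which is redundancy needed? General simulation theorems cannot settle this. For arbitrary protocols on a noisy star network, a slowdown of $\Omega(\log n/\log\log n)$ is unavoidable \cite{begh}. Moreover, optimal methods are fragile. Accelerated methods accumulate gradient errors, and one wrong cut can make a cutting-plane method discard the minimizer.

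\subsection{Our Contributions}

\paragraph{Convex losses need no code.} Let $f=\sum_i f_i$, where $f_i$ is convex and is stored only on worker $i$. Suppose each worker answers in each round with probability at least $p$ given the past. The true probabilities may be unknown, unequal and dependent on the iterate, and the workers may be arbitrarily correlated. For every row of Table~\ref{tab}, we reach expected error $\epsilon$ in
\[
O\big((N+\log n)/p\big)
\]
expected rounds, where $N$ is the optimal single-machine complexity. Repeating each query until all workers have answered gives $O(N\log(n)/p)$. Both terms in our bound are necessary. The formal statement is Theorem~\ref{thm:time}. We also obtain the rate of gradient descent, with no noise floor, on PL and general smooth functions whose summands are weakly convex (Theorem~\ref{thm:pl}).

\begin{table}[h]
\centering
\begin{tabular}{llll}
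\toprule
& Assumption on the sum $f$ & $N$ & \\
\midrule
(a) & convex, dimension $d$ & $d\log(V/\epsilon)$ & Theorem~\ref{thm:cut}\\
(b) & $G$-Lipschitz & $(GR/\epsilon)^q$ & Theorem~\ref{thm:lip}\\
(c) & $(\beta,\nu)$-smooth & $(\beta R^\nu/\epsilon)^{1/(\nu-1+\nu/q)}$ & Theorem~\ref{thm:acc}\\
(d) & $\beta$-smooth, $\mu$-strongly convex, Euclidean & $\sqrt{\beta/\mu}\,\log(\beta R^2/\epsilon)$ & Theorem~\ref{thm:acc}\\
\bottomrule
\end{tabular}
\caption{$V$ measures the range of $f$, and $R$ the distance to a minimizer. The exponent $q$ describes the norm and equals $2$ in the Euclidean case. See Section~\ref{sec:setup}.}
\label{tab}
\end{table}

\paragraph{Without convexity, codes are optimal.} The conclusion fails for a strongly convex quadratic whose summands are indefinite. It also fails for saddle-point problems, even when every summand is convex-concave. In both cases the optimal slowdown with replication $c$ is $\Theta(1+(\log n)/c)$, and the fractional repetition code of \cite{tandon} attains it (Theorem~\ref{thm:lower}).

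\paragraph{Techniques.} The error in an outdated linearization of a convex function is nonnegative. Errors of different workers therefore cannot cancel, and one round removes a $p$ fraction of their total in expectation. For row (a), we choose query points at which this partial correction already gives a valid cut. For rows (c) and (d), workers process gradient \emph{differences} newest first. The delay of a difference is then short whatever backlog its worker has, and we charge it to a term that the usual proof of acceleration discards.

\subsection{Related Work}

Approximate gradient codes were introduced in \cite{raviv,charles}. Their limits and convergence were studied further in \cite{wls,bitar,gw}, and \cite{pipe} reduces the computational load by pipelining. Time complexities of parallel stochastic methods appear in \cite{tyurin,begunov}. The latter paper shows that synchronous methods are often optimal up to logarithmic factors, which are the factors at issue here.

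The closest work for smooth problems is on variance reduction, which \cite{eh} proposed as a future direction. Tables of old gradients or lower models go back to \cite{sag,miso} and were used against unavailable workers in \cite{dsag,mifa}. Accelerated variance reduction \cite{katyusha,rgem} already gives the Euclidean rates in rows (c), for $\nu=2$, and (d) when participants are sampled from a known distribution. It uses that distribution to form unbiased estimates, which are not available in our model.

For row (a), we combine the center-of-gravity method \cite{ny} with the level method \cite{lnn}. Inexact and asynchronous level methods appear in \cite{demand,async}, and cutting-plane methods for sums with reliable oracles appear in \cite{dong,ghadiri}. We know of no earlier $O(d\log(1/\epsilon)+\log n)$ bound, even for independent stragglers with $p=1/2$.

We also borrow acceleration by optimistic online learning \cite{cutkosky,joulani}, the treatment of delay as optimism \cite{flaspohler}, virtual iterates \cite{stich}, and newest-first service \cite{kaul}. Our lower bound uses the classical chain quadratics \cite{ny,zhang}, together with conditioning of a random matrix on adaptive queries in the spirit of \cite{simchowitz}.

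\section{Problem Setup}\label{sec:setup}

We minimize $f=\sum_{i=1}^n f_i$ over a closed convex set $K\subseteq\real^d$, where $n\ge2$. Any factor $1/n$ is absorbed into the $f_i$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. Unless stated otherwise, each $f_i:\real^d\to\real$ is convex. We write $\nabla f_i(x)$ for a fixed subgradient and $\nabla f=\sum_i\nabla f_i$. Define
\[
\ell_{i,y}(x)=f_i(y)+\ip{\nabla f_i(y)}{x-y},\qquad D_i(x,y)=f_i(x)-\ell_{i,y}(x)\ge0 .
\]
Put $D_P=\sum_{i\in P}D_i$ for $P\subseteq[n]$, and $D=D_{[n]}$.

In each \emph{round}, the master assigns one point $x$ to each worker. Worker $i$ either returns $f_i(x)$ and $\nabla f_i(x)$, or straggles, in which case its work in that round is lost. We do not count the master's computation.

\begin{definition}
The workers are $p$-responsive if in every round each worker answers with probability at least $p$, conditionally on the past and on the assigned points.
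\end{definition}

We assume this throughout Sections~\ref{sec:conv} and~\ref{sec:time}. All our methods start by waiting once for every worker at a point $x_0\in K$. They then proceed in \emph{steps} of $B$ rounds, where $B=\lceil8/p\rceil$ unless stated otherwise.

In row (a), $K$ is compact with nonempty interior, and
\[
V=\max_K f-\min_K\textstyle\sum_i\ell_{i,x_0}.
\]
If $K$ is symmetric about $x_0$, then $V\le2(\max_Kf-f^*)$.

For the other rows, fix a norm, an exponent $q\ge2$, and a differentiable $\psi$ with $\psi(x_0)=\min_K\psi=0$ and $\psi(x^*)\le R^q$. We assume that $\psi$ has modulus $1$. Here $\Psi$ has \emph{modulus} $\eta$ if $\Psi(y)\ge\Psi(z)+\ip{\nabla\Psi(z)}{y-z}+\frac\eta q\|y-z\|^q$ on $K$. In that case the minimizer $z$ of $\ip{s}{\cdot}+\Psi$ over $K$ satisfies
\begin{equation}\label{eq:growth}
\ip{s}{y}+\Psi(y)\ge\ip{s}{z}+\Psi(z)+\tfrac\eta q\|y-z\|^q\qquad(y\in K).
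\end{equation}
The \emph{Euclidean case} is $q=2$ and $\psi(x)=\frac12\|x-x_0\|_2^2$.

\begin{definition}
For $\nu\in(1,2]$, a convex $f$ is $(\beta,\nu)$-smooth if $D(x,y)\le\frac\beta\nu\|x-y\|^\nu$ for all $x,y\in\real^d$. It is $\beta$-smooth if this holds with $\nu=2$.
\end{definition}

Algorithm~\ref{alg:cut} handles row (a). Algorithm~\ref{alg:stack} is the protocol behind our smooth methods, which differ in how they choose $x_t$.

\begin{algorithm}[ht]
\caption{Centers of gravity with a self-adjusting level}\label{alg:cut}
\begin{algorithmic}
\STATE $m_{i,1}\gets\ell_{i,x_0}$ for all $i$. Throughout, $m_t=\sum_im_{i,t}$ and $l_t=\min_Km_t$
\STATE $h_1\gets f(x_0)-l_1$; if $h_1\le\epsilon$, return $x_0$
\FOR{$t=1$ \TO $T$}
\STATE $x_t\gets$ the centroid of $K_t=\{x\in K:m_t(x)\le l_t+h_t\}$
\STATE Assign $x_t$ to every worker for $B$ rounds
\STATE $m_{i,t+1}\gets\max\{m_{i,t},\ell_{i,x_t}\}$ if worker $i$ answered, and $m_{i,t+1}\gets m_{i,t}$ otherwise
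\STATE $h_t'\gets h_t+l_{t+1}-l_t$
\STATE $h_{t+1}\gets h_t'$ if $m_{t+1}(x_t)>l_t+h_t$ (a \emph{cut}), and $h_{t+1}\gets e^{-1/d}h_t'$ otherwise (a \emph{miss})
\ENDFOR
\STATE Let each worker evaluate $x_1,\dots,x_T$ at its own pace, and return the best point
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Newest-first aggregation}\label{alg:stack}
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE Choose $x_t$ using $\nabla f(x_0)$ and the jobs finished so far
\STATE Give each worker $i$ job $t$: compute $\delta_{i,t}=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$, using two evaluations
\STATE For $B$ rounds, assign each worker a missing evaluation of its newest unfinished job
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use one result from convex geometry.

\begin{lemma}[\cite{grunbaum}]\label{lem:grun}
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume.
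\end{lemma}

\section{Convergence Analysis}\label{sec:conv}

We first bound what the master can be missing after a step, and then treat the function classes in turn. In Algorithm~\ref{alg:stack}, let $P(s,t)$ be the set of workers that have not finished job $s$ when $x_t$ is chosen. In particular $P(t,t)=[n]$.

\begin{lemma}\label{lem:resp}
For $p$-responsive workers the following hold.
\begin{enumerate}
\item If each worker has at most $T$ evaluations to perform, all finish in $O((T+\log n)/p)$ expected rounds.
\item Let $m=\sum_im_i$ with $m_i\le f_i$. Assign $x$ to every worker for one step, and replace the $m_i$ of each answering worker by a minorant that is exact at $x$. Given the past, the new sum $m^+$ satisfies $\EE[f(x)-m^+(x)]\le e^{-8}(f(x)-m(x))$.
\item Given everything up to the choice of $x_s$, we have $\PP[i\in P(s,s+j)]\le(4e^{-pB/2})^j\le12^{-j}$ for all $j\ge0$.
\end{enumerate}
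\end{lemma}

\begin{proof}
Let $X$ count the answers of one worker in the next $r$ rounds. Successive conditioning gives $\EE[2^{-X}]\le(1-p/2)^r$, so
\begin{equation}\label{eq:tail}
\PP[X<a]\le2^ae^{-pr/2}.
\end{equation}
Part 1 follows by taking a union bound over the workers and summing over $r$. For part 2, each gap $f_i(x)-m_i(x)$ is nonnegative and survives with probability at most $(1-p)^B\le e^{-8}$.

For part 3, let $j\ge1$ and suppose job $s$ is unfinished after steps $s,\dots,s+j-1$. During these $jB$ rounds the worker served only jobs $s,\dots,s+j-1$, so it answered fewer than $2j$ times. Now apply \eqref{eq:tail}.
\end{proof}

\subsection{Arbitrary Convex Functions}

\begin{theorem}\label{thm:cut}
Let $0<\epsilon\le V$, $\Lambda=\ln(8V/\epsilon)$ and $T\ge125d\Lambda$. With probability at least $1-e^{-T/7}$, the output $\hat x$ of Algorithm~\ref{alg:cut} satisfies $f(\hat x)\le f^*+\epsilon$. In particular $\EE[f(\hat x)]-f^*\le2\epsilon$.
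\end{theorem}

\begin{proof}
Since $l_1\le f^*$, we may assume $h_1>\epsilon$. The models increase and stay below $f$. Hence $\Delta_t:=l_{t+1}-l_t\ge0$, and $h_t\le h_1+(f^*-l_1)\le2h_1\le2V$. We will show that a constant fraction of the steps must be misses, and that this is unlikely unless some $x_t$ is $\epsilon$-optimal.

\emph{Many steps are misses.} If $m$ is convex with minimum $l$ on $K$, contracting toward a minimizer shows that its sublevel sets in $K$ satisfy
\begin{equation}\label{eq:homothety}
\vol\{m\le l+h'\}\le(h'/h)^d\vol\{m\le l+h\}\qquad(0<h\le h').
\end{equation}
Let $u_t=\Delta_t/h_t$, and let $\chi_t$ be $1$ for a cut and $0$ for a miss. We claim that
\begin{equation}\label{eq:volume}
\vol K_{t+1}\le(2/3)^{\chi_t}(1+u_t)^{3d}\vol K_t .
\end{equation}
Suppose first that $u_t\le1/2$. The convex set $C=\{x\in K:m_{t+1}(x)\le l_t+h_t\}$ lies in $K_t$, and after a cut it excludes $x_t$. Lemma~\ref{lem:grun} gives $\vol C\le(2/3)^{\chi_t}\vol K_t$. Now $C$ and $K_{t+1}$ are sublevel sets of $m_{t+1}$, at heights $h_t-\Delta_t$ and at most $h_t+\Delta_t$ above its minimum. The claim follows from \eqref{eq:homothety}, because $(1+u)/(1-u)\le(1+u)^3$ on $[0,1/2]$.

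If $u_t>1/2$, use $K_{t+1}\subseteq\{m_t\le l_t+h_t+2\Delta_t\}$. By \eqref{eq:homothety}, the volume ratio is at most $(1+2u_t)^d\le(1+u_t)^{2d}\le\frac23(1+u_t)^{3d}$. This proves \eqref{eq:volume}.

Let $M$ be the number of misses. The update of $h_t$ gives $\prod_t(1+u_t)=e^{M/d}h_{T+1}/h_1$. Also $m_{T+1}\le l_{T+1}+2V$ on all of $K$. So \eqref{eq:homothety} and \eqref{eq:volume} yield
\[
\Big(\frac{h_{T+1}}{2V}\Big)^d\le\frac{\vol K_{T+1}}{\vol K}\le(2/3)^{T-M}e^{3M}\Big(\frac{h_{T+1}}{h_1}\Big)^{3d}.
\]
Since $h_{T+1}\le2h_1$ and $h_1>\epsilon$, we get $(T-M)\ln(3/2)\le3M+d\Lambda$, and hence
\begin{equation}\label{eq:many}
T\le8.5M+2.5d\Lambda .
\end{equation}

\emph{Few misses occur at a high level.} Put $\Gamma_t=f^*+\epsilon-l_t\in[\epsilon,2h_1]$. Call step $t$ \emph{high} if $h_t>\Gamma_t/2$, and let $H_t=\max\{h_t,\Gamma_t/6\}$. The number $H_t'=\max\{h_t',\Gamma_{t+1}/6\}$ is at most $H_t+\Delta_t$, so
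\[
\ln(H_t'/H_t)\le6\Delta_t/\Gamma_t\le6\ln(\Gamma_t/\Gamma_{t+1}).
\]
We always have $H_{t+1}\le H_t'$. At a high miss, $h_{t+1}>\Gamma_t/(2e)>\Gamma_{t+1}/6$, and so $H_{t+1}=e^{-1/d}H_t'$. Since $H_1=h_1$ and $H_{T+1}\ge\epsilon/6$, the number of high misses is at most
\[
d\ln(6h_1/\epsilon)+6d\ln(2h_1/\epsilon)\le7d\Lambda .
\]

\emph{The other misses are unlikely.} Suppose step $t$ is not high and $f(x_t)>f^*+\epsilon$. Both conditions are determined before the step begins. Then $a:=f(x_t)-l_t>\Gamma_t\ge2h_t$, so a miss forces $f(x_t)-m_{t+1}(x_t)\ge a/2$. On the other hand $f(x_t)-m_t(x_t)\le a$. By Lemma~\ref{lem:resp}(2) and Markov's inequality, the miss has conditional probability at most $2e^{-8}$. The number $M'$ of such misses therefore satisfies $\EE[e^{3M'}]\le\exp(2e^{-5}T)$, which gives $\PP[M'\ge T/17]\le e^{-T/7}$.

If $M'<T/17$ and no $x_t$ is $\epsilon$-optimal, then $M\le7d\Lambda+T/17$. By \eqref{eq:many} this implies $T\le124d\Lambda$, a contradiction. Finally, the error never exceeds $V$, and $Ve^{-T/7}\le\epsilon$.
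\end{proof}

\subsection{Lipschitz Functions}

Here a table of old linearizations is enough. In step $t$, assign $x_t$ to every worker. Let $\ell_t$ be the sum of the workers' most recent linearizations after that step, and let $\hat g_t$ be its gradient. We take
\[
x_t=\argmin_{x\in K}\ \textstyle\ip{\sum_{s=1}^{t-1}\hat g_s}{x}+\eta\psi(x),\qquad \eta=qGw^{1-q},\quad w=RT^{-1/q}.
\]

\begin{theorem}\label{thm:lip}
If $f$ is $G$-Lipschitz on $\real^d$, the average $\hat x$ of $x_1,\dots,x_T$ satisfies $\EE[f(\hat x)]-f^*\le(q+2)GRT^{-1/q}$.
\end{theorem}

\begin{proof}
The affine function $\ell_t$ lies below $f$ on $\real^d$, so $\|\hat g_t\|_*\le G$. Adding \eqref{eq:growth} at $x_t$ and at $x_{t+1}$ gives $\frac{2\eta}q\|x_{t+1}-x_t\|^q\le G\|x_{t+1}-x_t\|$. Thus $\|x_{t+1}-x_t\|\le w$. Induction on $T$ gives the usual inequality $\sum_t\ip{\hat g_t}{x_{t+1}-x^*}\le\eta\psi(x^*)$, and so
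\[
\sum_{t=1}^T(\ell_t(x_t)-f^*)\le\sum_{t=1}^T\ip{\hat g_t}{x_t-x^*}\le\eta R^q+TGw=(q+1)TGw .
\]
Let $e_t=f(x_t)-\ell_t(x_t)$, and note that $e_0=0$ and $x_1=x_0$. The function $f-\ell_{t-1}$ is $2G$-Lipschitz, so Lemma~\ref{lem:resp}(2) gives $\EE[e_t]\le e^{-8}(\EE[e_{t-1}]+2Gw)$. Hence $\EE[e_t]\le Gw$. Add these errors to the display and apply Jensen's inequality.
\end{proof}

\subsection{Smooth Functions}

Convexity lets the smoothness of $f$ control every partial sum of gradients.

\begin{lemma}\label{lem:sub}
If $f$ is $(\beta,\nu)$-smooth, then for all $P\subseteq[n]$ and all $x,y,w$,
\[
\textstyle\ip{\sum_{i\in P}(\nabla f_i(y)-\nabla f_i(x))}{w}\le D_P(x,y)+\frac\beta\nu\|w\|^\nu .
\]
\end{lemma}

\begin{proof}
The left side equals $D_P(x,y)+D_P(x+w,x)-D_P(x+w,y)$, and $0\le D_P\le D$.
\end{proof}

Fix weights $1=a_1\le a_2\le\cdots$ whose partial sums satisfy $A_t\le3A_{t-1}$ for $t\ge2$. Set $A_t=0$ for $t\le0$. With $g_t=\nabla f(x_t)$, we have
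\[
S_t:=\sum_{s=1}^ta_sg_s=A_tg_0+\sum_{s=1}^t(A_t-A_{s-1})\sum_{i=1}^n\delta_{i,s}.
\]
The master forms $\hat S_t$ by leaving all unfinished jobs out of the last expression. This needs only two running sums. Writing $\xi_{s,t}=\sum_{i\in P(s,t)}\delta_{i,s}$, its error is
\[
E_t:=S_t-\hat S_t=\sum_{s=1}^t(A_t-A_{s-1})\xi_{s,t}.
\]
We run Algorithm~\ref{alg:stack} with
\[
z_t=\argmin_{z\in K}\ \ip{\hat S_t}{z}+\Psi_t(z),\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t},\qquad \Psi_t(z)=\eta\psi(z)+\frac\mu2\sum_{s=1}^{t-1}a_s\|z-x_s\|^2 .
\]
Here $\mu=0$ except in the strongly convex Euclidean case. Let $C_\nu=6\sum_{j\ge0}(j+1)^22^{-j(\nu-1)}$.

\begin{theorem}\label{thm:acc}
Suppose $f$ is $(\beta,\nu)$-smooth. With $a_t=t$, $\mu=0$ and a suitable $\eta$,
\[
\EE[f(x_T)]-f^*\le\frac{4(q+2)C_\nu\,\beta R^\nu}{T^{\nu-1+\nu/q}} .
\]
In the Euclidean case, suppose $f$ is $\beta$-smooth and $\mu$-strongly convex. With $\eta=2C_2\beta$, $\zeta=\sqrt{\mu/\eta}$ and $a_t=\max\{1,\zeta A_{t-1}\}$,
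\[
\EE[f(x_T)]-f^*\le2C_2\beta R^2(1+\zeta)^{1-T}.
\]
\end{theorem}

\begin{proof}
Write $\mathcal D_t=D(x_{t-1},x_t)$. Since $A_{t-1}(x_t-x_{t-1})=a_t(z_t-x_t)$,
\[
A_tf(x_t)-A_{t-1}f(x_{t-1})=a_t\big(f(x_t)+\ip{g_t}{z_t-x_t}\big)-A_{t-1}\mathcal D_t .
\]
Summing and using $f(x_t)\le f^*+\ip{g_t}{x_t-x^*}-\frac\mu2\|x_t-x^*\|^2$, we obtain
\begin{equation}\label{eq:anytime}
A_T(f(x_T)-f^*)\le\sum_{t=1}^T\big(a_t\ip{g_t}{z_t-x^*}-A_{t-1}\mathcal D_t\big)-\Psi_{T+1}(x^*)+\eta R^q .
\end{equation}

Extend the definition of $z_t$ by setting $\hat S_0=0$ and $\hat S_{T+1}=S_T$, so that $z_0=x_0$. Let $w_t=z_t-z_{t+1}$ and $W_t=\ip{\hat S_t}{z_t}+\Psi_t(z_t)$. The function $\Psi_t$ has modulus $\eta_t=\eta+\mu A_{t-1}$, and $\Psi_{t+1}\ge\Psi_t$. By \eqref{eq:growth},
\[
W_{t+1}\ge W_t+\ip{\hat S_{t+1}-\hat S_t}{z_{t+1}}+\tfrac{\eta_t}q\|w_t\|^q\qquad(0\le t\le T).
\]
We also have $W_0=0$ and $W_{T+1}\le\ip{S_T}{x^*}+\Psi_{T+1}(x^*)$. Summation by parts gives
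\[
\sum_{t=1}^Ta_t\ip{g_t}{z_t}=\sum_{t=0}^T\ip{\hat S_{t+1}-\hat S_t}{z_{t+1}}+\sum_{t=1}^T\ip{E_t}{w_t}.
\]
Substituting these facts into \eqref{eq:anytime},
\begin{equation}\label{eq:path}
A_T(f(x_T)-f^*)\le\eta R^q+\sum_{t=1}^T\big(\ip{E_t}{w_t}-A_{t-1}\mathcal D_t\big)-\sum_{t=0}^T\tfrac{\eta_t}q\|w_t\|^q .
\end{equation}

We now charge the unfinished jobs to the terms $\mathcal D_s$. Fix $s\le t$, and let $j=t-s$ and $b=2^jA_t/6$. Apply Lemma~\ref{lem:sub} with $w=(A_t-A_{s-1})w_t/b$. Since $A_t-A_{s-1}\le(j+1)a_t$,
\[
(A_t-A_{s-1})\ip{\xi_{s,t}}{w_t}\le b\,D_{P(s,t)}(x_{s-1},x_s)+\beta b^{1-\nu}\big((j+1)a_t\|w_t\|\big)^\nu .
\]
This holds for every outcome, so it does not matter that $w_t$ depends on the stragglers. For fixed $t$, the second terms sum to at most $C_\nu\beta c_t\|w_t\|^\nu$, where $c_t=a_t^\nu A_t^{1-\nu}$.

For the first terms, each $D_i(x_{s-1},x_s)$ is nonnegative and is determined once $x_s$ is chosen. Lemma~\ref{lem:resp}(3) gives $\EE[D_{P(s,t)}(x_{s-1},x_s)]\le12^{-j}\EE[\mathcal D_s]$. As $b\le6^jA_s/6$, the first terms for fixed $s$ have total expectation at most $\frac13A_s\EE[\mathcal D_s]$. For $s\ge2$ this is at most $A_{s-1}\EE[\mathcal D_s]$, and it cancels in \eqref{eq:path}. For $s=1$ we use $x_1=z_1$, which gives $\mathcal D_1\le\beta\|w_0\|^\nu$. With $c_0=1$, we conclude that
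\begin{equation}\label{eq:master}
A_T(\EE[f(x_T)]-f^*)\le\eta R^q+\sum_{t=0}^T\EE\Big[C_\nu\beta c_t\|w_t\|^\nu-\tfrac{\eta_t}q\|w_t\|^q\Big].
\end{equation}

If $a_t=t$, then $C_\nu\beta c_t\le J:=2C_\nu\beta T^{2-\nu}$. Put $\bar w=RT^{-1/q}$ and $\eta=qJ\bar w^{\nu-q}$. Each bracket is nonpositive if $\|w_t\|\ge\bar w$, and is at most $J\bar w^\nu$ otherwise. Since $\eta R^q=qTJ\bar w^\nu$, the right side of \eqref{eq:master} is at most $(q+2)TJ\bar w^\nu$. Dividing by $A_T\ge T^2/2$ proves the first claim.

In the second case $\zeta\le1$, so the weights are admissible. Also $c_t\le\max\{1,\zeta^2A_{t-1}\}$, so $C_2\beta c_t\le\eta_t/2$ and every bracket is nonpositive. Finally $A_T\ge(1+\zeta)^{T-1}$.
\end{proof}

\subsection{PL and Non-Convex Functions}

Recall that $f$ is $\mu$-PL if $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x$. In this subsection $K=\real^d$, the norm is Euclidean, and the $f_i$ need not be convex. Define
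\[
\tilde x_t=x_0-\gamma\sum_{s=0}^{t-1}g_s=x_0-\gamma tg_0-\gamma\sum_{s=1}^{t-1}(t-s)\sum_{i=1}^n\delta_{i,s}.
\]
We run Algorithm~\ref{alg:stack}, obtaining $x_t$ from the last expression by leaving out unfinished jobs. At the end we let all jobs finish, which reveals every $\tilde x_t$.

\begin{theorem}\label{thm:pl}
Suppose $\nabla f$ is $\beta$-Lipschitz and each $f_i+\frac{\rho_i}2\|\cdot\|^2$ is convex, where $\rho_i\ge0$ and $\rho=\sum_i\rho_i$. Take $\gamma=1/(8\beta)$ and $B=\lceil(8+4\ln(1+\rho/\beta))/p\rceil$. Then
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla f(\tilde x_t)\|^2\le\frac{16\beta(f(x_0)-f^*)}T .
\]
If $f$ is also $\mu$-PL with $\mu\le\beta$, then $\EE[f(\tilde x_T)]-f^*\le\big(1-\frac\mu{8\beta}\big)^T(f(x_0)-f^*)$.
\end{theorem}

\begin{proof}
Let $L=\beta+\rho$, $v_s=x_s-x_{s-1}$ and $v_0=0$. Use bars for quantities computed from the convex functions $f_i+\frac{\rho_i}2\|\cdot\|^2$, whose sum is $L$-smooth. Fix $j\ge1$ and write $P=P(s,s+j)$. By Lemma~\ref{lem:resp}(3), each worker lies in $P$ with conditional probability at most $\pi=12^{-j}\beta^2/L^2$.

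Lemma~\ref{lem:sub} with $w=\bar\xi_{s,s+j}/L$ gives $\|\bar\xi_{s,s+j}\|^2\le2L\bar D_P(x_{s-1},x_s)$. This has conditional mean at most $\pi L^2\|v_s\|^2$. Also $\xi_{s,s+j}=\bar\xi_{s,s+j}-(\sum_{i\in P}\rho_i)v_s$, and $(\sum_{i\in P}\rho_i)^2$ has conditional mean at most $\pi\rho^2$. Therefore
\[
\EE\|\xi_{s,s+j}\|^2\le4\beta^212^{-j}\,\EE\|v_s\|^2 .
\]
For $\omega\in[1,8/7]$ and a random sequence $u$, let $[u]^2=\sum_{t=0}^{T-1}\omega^t\EE\|u_t\|^2$. The errors $e_t=x_t-\tilde x_t=\gamma\sum_{j=1}^{t-1}j\,\xi_{t-j,t}$ satisfy, by the triangle inequality,
\[
[e]\le2\beta\gamma\sum_{j\ge1}j(\omega/12)^{j/2}\,[v]\le[v]/6 .
\]
From $v_t=-\gamma g_{t-1}+e_t-e_{t-1}$ we get $[v]\le\sqrt\omega\,\gamma[g]+(1+\sqrt\omega)[e]$. Together these give $[v]\le2\gamma[g]$ and $\beta[e]\le[g]/24$.

Smoothness and the bound $\|\nabla f(\tilde x_t)-g_t\|\le\beta\|e_t\|$ give
\[
f(\tilde x_{t+1})\le f(\tilde x_t)-\tfrac\gamma2\|\nabla f(\tilde x_t)\|^2-\tfrac\gamma2\big(\tfrac78\|g_t\|^2-\beta^2\|e_t\|^2\big).
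\]
The $\omega^t$-weighted sum of the last parentheses has nonnegative expectation. Summing with $\omega=1$ proves the first claim. For the second, apply the PL inequality, multiply by $\omega^{t+1}$ with $\omega=1/(1-\gamma\mu)$, and sum.
\end{proof}

\section{Probabilistic Runtime Analysis}\label{sec:time}

We now convert steps into time. Suppose that an evaluation, whenever it is started, finishes within time $\theta$ with conditional probability at least $p$. Cancelling unfinished evaluations after time $\theta$ then produces $p$-responsive rounds. In the shifted exponential model of \cite{lee,eh}, a worker holding a $1/n$ fraction of the data takes time $1/n$ plus an exponential variable of rate $\lambda n$.

\begin{theorem}\label{thm:time}
Suppose the $f_i$ are convex and the workers are $p$-responsive. In each row of Table~\ref{tab}, with $\epsilon\le V/2$ in row (a), expected error $\epsilon$ is reached in $O((N+\log n)/p)$ expected rounds. The constant depends only on $q$ and $\nu$. In the shifted exponential model, the expected runtime is
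\[
O\Big((N+\log n)\,\frac{1+1/\lambda}n\Big).
\]
Conversely, suppose that a single machine needs $N^*$ oracle calls in expectation on some class. Then every method needs $N^*/p$ expected rounds on that class.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:cut}--\ref{thm:acc} use $O(N+1)$ steps of $O(1/p)$ rounds. Lemma~\ref{lem:resp}(1) bounds the initial wait and the final evaluations. For the runtime, take $\theta=(1+1/\lambda)/n$, so that $p=1-1/e$.

For the converse, let $f_1=f$, let the other losses be zero, and let worker $1$ answer independently with probability exactly $p$. A single machine can simulate the run. Its expected number of oracle calls is $p$ times the expected number of rounds.
\end{proof}

The known lower bounds give $N^*=\Omega(N)$ for small $\epsilon$: in row (a) on the cube, in rows (b) and (c) on high-dimensional $\ell_q$ balls, and in row (d) in high dimension \cite{ny,bgp,gn,dg,ws}.

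\begin{remark}
The additive term is also necessary when $p\le1/2$. On $[-1,1]$, let $f_i(x)=x^2/(2n)-s_ix$. Choose the $s_i$ to sum to a random sign, and add to them zero-sum Gaussian noise of very large variance. Until every worker has answered, the sign is almost independent of the answers. A method with expected error $1/10$ must therefore hear from everyone with probability at least $1/2$. With independent stragglers, this happens within $\ln(n)/(4p)$ rounds with probability at most $e^{-\sqrt n}<1/4$.
\end{remark}

For comparison, \cite{eh} takes $\lambda=1/c$ and a PL objective, so that $N=O((\beta/\mu)\log(1/\epsilon))$. Their runtime bounds have order $Nc\log(n)/n$ without coding, $Nc\log(n/c)/n$ with exact coding, and $Nc^2/n$ for \textsc{ErasureHead} above its noise floor. When $\rho=O(\beta)$, Theorem~\ref{thm:pl} and Lemma~\ref{lem:resp}(1) give $O((N+\log n)c/n)$ at every accuracy, with no replication. Our condition on $\rho$ takes the place of their bound on the local gradients. It holds with $\rho=0$ for the logistic and least-squares losses in their experiments.

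\section{When Coding Is Necessary}

We now allow replication. Fix a placement of the $n$ losses in which each loss is stored on at most $c$ workers, and each of the $n$ workers stores at most $c$ losses. In one round a worker may evaluate each of its losses at a point chosen by the master. It answers independently with probability $1/2$, and then returns all the individual values and gradients. This includes every gradient code on the placement. We consider two classes, with no bound on the size of the summands:
\begin{enumerate}
\item[(i)] minimization, where each $f_i$ is quadratic and $f$ is $1$-strongly convex and $\kappa$-smooth;
\item[(ii)] saddle-point problems, where each $f_i(x,y)$ is a convex-concave quadratic, and $f$ is $1$-strongly convex-concave with $\kappa$-Lipschitz gradient.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, and let $\epsilon$ be below an absolute constant. Suppose a randomized method runs for $T$ rounds and, on every instance in every dimension, approximates the solution $z^*$ to squared distance $\epsilon\|z^*\|_2^2$ with probability at least $2/3$. Then
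\[
T=\Omega\Big(\sqrt\kappa\,\log\tfrac1\epsilon\,\big(1+\tfrac{\log n}c\big)\Big)\ \text{ for (i)},\qquad
T=\Omega\Big(\kappa\log\tfrac1\epsilon\,\big(1+\tfrac{\log n}c\big)\Big)\ \text{ for (ii)}.
\]
When $c$ divides $n$, exact gradient coding attains both bounds.
\end{theorem}

\begin{proof}
The fractional repetition code needs one answer from each of $n/c$ groups of $c$ workers. This takes $O(1+(\log n)/c)$ expected rounds. Using it inside the Chebyshev iteration for (i), or the extragradient method for (ii), gives the upper bounds. We turn to the lower bounds.

\emph{Epochs.} Say that a loss is heard when one of its holders answers. Split the rounds into consecutive epochs, each ending as soon as all losses have been heard within it. Let $\tau=\lfloor\log_2(n)/(2c)\rfloor$. A greedy choice gives at least $n/c^2$ losses with disjoint sets of holders. If $\tau\ge1$, each of them is unheard for $\tau$ rounds with probability at least $n^{-1/2}$, and $\sqrt n\ge2^c\ge\frac89c^2$. An epoch thus lasts more than $\tau$ rounds with probability at least $1-e^{-8/9}>1/2$. This is trivially true for $\tau=0$ as well.

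Epoch lengths are independent, so the expected number of epochs begun in $T$ rounds is at most $2\lceil T/(\tau+1)\rceil$. With probability at least $1/2$, the number is at most $k=4\lceil T/(\tau+1)\rceil$. Fix any straggler pattern for which this holds.

\emph{Instances.} Let $Q$ be a Haar orthogonal $d\times d$ matrix, $b$ a fixed unit vector, and $b_j=Q^jb$. For $r\in(0,1)$, put $\alpha=\sqrt r/(1-r)$ and $H=I+\alpha^2(2I-Q-Q^\top)$. The objectives are
\[
\text{(i)}\ \ \tfrac12x^\top Hx-\ip bx,\qquad\qquad
\text{(ii)}\ \ \tfrac12\|x\|^2-\tfrac12\|y\|^2+\alpha y^\top(I-Q)x-\ip bx .
\]
Since $1+4\alpha^2=(\frac{1+r}{1-r})^2$, they have the required parameters when $\frac{1+r}{1-r}$ equals $\sqrt\kappa$ and $\kappa$, respectively. In both cases the $x$-part of the solution is
\begin{equation}\label{eq:solution}
x^*=H^{-1}b=\frac{1-r}{1+r}\sum_{j\in\mathbb Z}r^{|j|}b_j,\qquad\text{and}\qquad\|z^*\|^2\le\ip b{x^*}.
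\end{equation}

The matrix $Q$ enters only through the term $-\alpha^2x^\top Qx$ or $-\alpha y^\top Qx$. Let $f_i$ consist of this term with $Q$ replaced by $M_i$, plus a $1/n$ share of the other terms, where
\[
M_i=Z_i-\tfrac1n\textstyle\sum_jZ_j+\mathbf 1\{i=i^*\}\,Q
\]
and the $Z_i$ have independent $N(0,d^2)$ entries. These losses sum to $f$ and belong to the stated classes. Given $Q$, changing $i^*$ shifts an isotropic Gaussian of standard deviation $d$ by a vector of length $\sqrt{2d}$ within the zero-sum subspace. So the law of $(Q,M_1,\dots,M_n)$ changes by $O(d^{-1/2})$ in total variation. All limits below are in probability as $d\to\infty$ with the other parameters fixed. A limit proved for one $i^*$ therefore holds for every $i^*$.

\emph{One power of $Q$ per epoch.} Let $X_e$ be the span of all vectors of $\real^d$ that occur in points assigned during epochs $1,\dots,e$. Treat the output as a point assigned in an extra epoch $k+1$. Let
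\[
W_e=\operatorname{span}(b)+X_e+QX_e+Q^\top X_e .
\]
These spaces have dimension bounded independently of $d$. Writing $\Pi$ for orthogonal projection, we claim that
\begin{equation}\label{eq:claim}
\Pi_{W_e}b_j\to0\qquad\text{for every fixed }j>e .
\end{equation}
For $e=0$ this is the standard fact that the $b_j$ are asymptotically orthonormal, which follows by exposing $b_1,b_2,\dots$ in turn.

Assume \eqref{eq:claim} for $e-1$. Choose as $i^*$ a loss that is not heard in epoch $e$ before its last round. For an epoch with no rounds, any $i^*$ will do. Condition on the $Z_i$, on the method's coins, and on the action of $Q$ and $Q^\top$ on $X_{e-1}$. Only $f_{i^*}$ involves $Q$, so this determines $X_e$. The conditioning consists of adaptive matrix-vector queries, so $Q$ remains Haar subject to its values on $U=X_{e-1}+Q^\top X_{e-1}$.

The space $W_{e-1}$ contains $b$, $U$ and $QU$. The conditional law of $Q$ is therefore invariant under conjugation by rotations that fix $W_{e-1}$ pointwise. Hence the component of $b_j$ orthogonal to $W_{e-1}$ is rotation invariant. With $Y=W_{e-1}+X_e$, the induction hypothesis now gives $\Pi_Yb_j\to0$ for $j\ge e$.

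Let $X'\subseteq Y$ be the orthogonal complement of $U$ in $U+X_e$. The space $QX'$ is uniformly random in $(QU)^\perp$, so it is asymptotically orthogonal to $Y$. Also $\|\Pi_{QX'}b_j\|=\|\Pi_{X'}b_{j-1}\|\to0$ for $j>e$. Thus $Y'=Y+QX'=Y+QX_e$ satisfies $\Pi_{Y'}b_j\to0$ for $j>e$.

Next condition also on the action of $Q$ on $X'$. Let $X''\subseteq Y'$ be the orthogonal complement of $Q(U+X_e)$ in $Q(U+X_e)+X_e$. The space $Q^\top X''$ is uniformly random in $(U+X_e)^\perp$, so it is asymptotically orthogonal to $Y'$. Also $\|\Pi_{Q^\top X''}b_j\|=\|\Pi_{X''}b_{j+1}\|\to0$ for $j>e$. Since $W_e=Y'+Q^\top X''$, this proves \eqref{eq:claim}.

\emph{The error.} The $x$-part of the output lies in $W_{k+1}$. By \eqref{eq:solution} and \eqref{eq:claim}, its squared distance to $x^*$ is at least $(\frac{1-r}{1+r})^2\sum_{j\ge k+2}r^{2j}-o(1)$. Meanwhile $\|z^*\|^2\le\frac{1-r}{1+r}+o(1)$. The relative squared error is therefore at least $r^{2k+4}/4-o(1)$.

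If $\epsilon<r^{2k+4}/4$, the success probability over the straggler pattern and the instance is at most $1/2+o(1)$. Some fixed instance then contradicts the hypothesis. Hence $2k+4\ge\ln(1/(4\epsilon))/\ln(1/r)$. Finally, $\ln(1/r)$ is $O(1/\sqrt\kappa)$ in case (i) and $O(1/\kappa)$ in case (ii), and $\tau+1=\Theta(1+(\log n)/c)$.
\end{proof}

\section{Conclusion}

On the standard convex classes, $n$ unreliable workers with disjoint data need no more rounds than one such worker holding the whole objective, up to a constant factor and one full synchronization. This requires no replication and leaves no noise floor. For indefinite summands and for saddle-point problems, a full synchronization per iteration is necessary in the worst case, and exact gradient coding is the optimal way to shorten it.

Our results are theoretical, and we have not optimized the constants. They assume that a late evaluation can be cancelled and that no worker fails permanently. The lower bound uses summands much larger than their sum. Theorem~\ref{thm:pl} shows that, for gradient descent, the slowdown grows at most logarithmically with the non-convexity of the summands. Finding the exact dependence for accelerated methods remains open.

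\end{document}
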